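# Preconcave robust constraints and their concave reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust Karush-Kuhn-Tucker theorem of Zhao and Bin replaces concavity in the uncertain parameters by preconcavity on an invex set. In this article, we ask whether such a constraint can always be rewritten as a concave one. For a compact uncertainty set in $\mathbb R^p$ and upper semicontinuous data, this can be done with the same $p$ parameters if $p=1$ or if no undominated scenario has a duplicate. In general it cannot. We construct a smooth constraint, preconcave on the six-dimensional cube, whose scenarios cannot be reproduced, up to pointwise domination, by any concave or quasiconcave constraint with finitely many parameters. We also construct a linear constraint in $n$ nonnegative variables, with coefficients preconcave on the same cube, such that every linear constraint with concave coefficients and the same robust feasible set has at least $\lfloor n/2\rfloor-3$ parameters. Since $n$ parameters always suffice, this order is optimal.

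**Keywords:** robust optimization, generalized convexity, invex set, preconcave function, hidden convexity, sign pattern

**MSC 2020:** 90C17, 26B25, 90C46, 52A35

## 1 Introduction

Much of robust optimization rests on the concavity of the constraints in the uncertain parameters. It gives Karush-Kuhn-Tucker (KKT) conditions with one worst-case scenario per constraint (see [1]). It also gives robust counterparts with one dual variable per uncertain parameter (see [2]). Recent optimality conditions without concavity can be found in [3].

Zhao and Bin [4] considered the interval-valued robust optimization problem

$$
\text{(IVROP)}\qquad \inf\ [f^L(x),f^U(x)]\quad\text{s.t.}\quad g_i(x,v_i)\le 0,\ \ \forall v_i\in V_i,\ \ i=1,\dots,m. \tag{1.1}
$$

They obtained one-scenario KKT conditions when each $V_i$ is invex and the functions $g_i(x,\cdot)$ are preconcave with respect to a common kernel, a notion going back to [5]. Whether invexity hypotheses really enlarge the convex theory has been questioned (see [6]). In this article, we investigate this for the constraints of (1.1):

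*Can a preconcave robust constraint be rewritten as a concave one, and how many uncertain parameters does this take?*

We consider one constraint and drop the index $i$. Two cases are already understood.

**Case 1.** If the kernel is $\eta(v_1,v_0)=v_1-v_0$, then $V$ is convex and $g(x,\cdot)$ is concave. This is the setting of [1,2].

**Case 2.** If $g(x,v)=\langle x,G(v)\rangle$ with $x\in\mathbb R^n$, the coefficient vector itself can be taken as the parameter, ranging over $\operatorname{conv}G(V)$. This costs $n$ parameters, however small the dimension of $V$ is. For general $g$, one can use convex combinations of the functions $g(\cdot,v)$, because a preconcave family is concavelike in the sense of Fan [7]. This usually costs infinitely many parameters.

Theorem 3.1 shows that the costs in Case 2 cannot be avoided, up to a factor of about two, already for six preconcave parameters. Theorem 3.2 locates the cause. For compact uncertainty sets and upper semicontinuous data, no additional parameter is needed unless two parameter values give the same undominated function of $x$.

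Recent work has established properties that invex problems share with convex ones, such as connected sublevel sets [8], and sufficient conditions for hidden convexity in the image space [9]. We know of no earlier lower bound on the dimension of a concave reformulation of a preconcave family. The closest result in spirit is Tancer's theorem that convex sets in a fixed dimension cannot represent all finite projective planes [10]. Our counting argument follows the use of Warren's theorem [11] for sign rank in [12,13]. The construction uses concavity along arcs, in the spirit of [14], and straightens the arcs by means of a redundant parameter.

## 2 Preliminaries

In this section, we make precise what rewriting a constraint means and collect the tools used later.

**Definition 2.1.** A set $V\subset\mathbb R^p$ is *invex* with respect to a kernel $\eta:V\times V\to\mathbb R^p$ if $v_0+\lambda\eta(v_1,v_0)\in V$ for all $v_0,v_1\in V$ and $\lambda\in[0,1]$. A function $h:V\to\mathbb R$ is then *preconcave* if, for all such $v_0,v_1,\lambda$,

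$$
h(v_0+\lambda\eta(v_1,v_0))\ge(1-\lambda)h(v_0)+\lambda h(v_1). \tag{2.1}
$$

As in [4], no continuity is required of $\eta$. The functions that are preconcave for a fixed kernel form a convex cone.

**Definition 2.2.** A *model* with $p$ parameters on a decision set $X$ is a pair $(V,g)$, where $\emptyset\ne V\subset\mathbb R^p$ and $g:X\times V\to\mathbb R$. It is *preconcave* if all functions $g(x,\cdot)$ are preconcave for one kernel. It is *concave* (*quasiconcave*) if $V$ is convex and all these functions are concave (quasiconcave).

A scenario $v$ *dominates* a scenario $z$ of a model $(W,\tilde g)$, possibly the same model, if $g(\cdot,v)\ge\tilde g(\cdot,z)$ on $X$. Two models are *equivalent* if every scenario of each is dominated by a scenario of the other. Distinct scenarios $v,v'\in V$ are *duplicates* if $g(\cdot,v)=g(\cdot,v')$. A scenario is *undominated* if it is dominated in $V$ only by itself and its duplicates.

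**Remark 2.3.** Equivalent models have the same worst-case function $\phi(x)=\sup_v g(x,v)$. Preserving only $\phi$ would be a vacuous requirement, since $\phi$ is itself a model with no parameters. Equivalence also preserves the KKT conditions of [4]. Indeed, if $z$ is a worst-case scenario at $x^*$ and $v$ dominates $z$, then $g(\cdot,v)\ge\tilde g(\cdot,z)$ with equality at $x^*$. For Clarke regular functions this gives $\partial_x\tilde g(x^*,z)\subset\partial_xg(x^*,v)$.

**Theorem 2.4.** (Gordan's alternative theorem for concave functions [15]) *Let $h_1,\dots,h_k$ be real concave functions on a nonempty convex set $W$. Either they are all positive at some point of $W$, or there are $\alpha_j\ge0$, not all zero, with $\sum_j\alpha_jh_j\le0$ on $W$.*

**Theorem 2.5.** (Warren [11]) *A list of $I$ real polynomials of degree at most $d$ in $\nu\le I$ variables attains at most $(4edI/\nu)^\nu$ sign vectors in $\{-1,1\}^I$.*

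For a segment $v_\lambda=(1-\lambda)v_0+\lambda v_1$ and a function $h$ on it, we write

$$
\Delta h=h(v_1)-h(v_0),\qquad Jh=\frac{(1-\lambda)h(v_0)+\lambda h(v_1)-h(v_\lambda)}{\lambda(1-\lambda)}.
$$

Inequalities involving $J$ are meant for all $\lambda\in(0,1)$. Thus $Jh\le0$ says that $h$ lies above its chord. The operator $J$ is linear. If $\ell$ is affine, with real or complex values, and $h$ is of class $C^2$, then

$$
J\ell=0,\qquad J|\ell|^2=|\Delta\ell|^2,\qquad |Jh|\le\frac12\max_{0\le\lambda\le1}\Big|\frac{d^2}{d\lambda^2}h(v_\lambda)\Big|. \tag{2.2}
$$

For $\psi\in C^2(\mathbb R)$ and the segment from $t_0$ to $t_1$,

$$
J\psi=(t_1-t_0)^2\,\psi[t_0,t_\lambda,t_1]. \tag{2.3}
$$

Here the divided difference $\psi[t_0,t,t_1]$ is half the mean of $\psi''(s_0t_0+st+s_1t_1)$ over the simplex of weights $(s_0,s,s_1)$. In particular, it is continuous in its three arguments.

Finally, we give two preconcave models whose failure of concavity is easily removed.

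**Example 2.1.** Let $X=\mathbb R$, $V=[-1,1]$ and $g(x,v)=x|v|-v^2$. Take $\eta(v_1,v_0)=\pm|v_1|-v_0$, with the plus sign exactly when $v_0\ge0$. This model is preconcave but not concave. Deleting duplicates leaves an equivalent concave model on $[0,1]$.

**Example 2.2.** Let $X=\mathbb R$, $V=[0,2]$ and $g(x,v)=x+\cos v$. Since $(1-\cos v)/v$ increases on $(0,2]$, this nonconcave model is preconcave for $\eta(v_1,v_0)=-v_0$. Deleting dominated scenarios leaves the single scenario $0$.

## 3 Concave reformulations of preconcave robust constraints

In this section, we prove the following two theorems.

**Theorem 3.1.** *There is a kernel $\eta$ for which the cube $V=[-1,1]^6$ is invex and the following statements hold.*

*(i) For every $n\ge8$ there is a $C^\infty$ map $G:\mathbb R^6\to\mathbb R^n$, with components preconcave on $V$ with respect to $\eta$, that has the following property. If $W\subset\mathbb R^q$ is nonempty and convex, $\tilde G:W\to\mathbb R^n$ has concave components, and*

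$$
\{x\in\mathbb R^n_+\mid\langle x,G(v)\rangle\le0,\ \forall v\in V\}=\{x\in\mathbb R^n_+\mid\langle x,\tilde G(z)\rangle\le0,\ \forall z\in W\}, \tag{3.1}
$$

*then $q\ge\lfloor n/2\rfloor-3$.*

*(ii) There is a $C^\infty$ function $g:\mathbb R\times\mathbb R^6\to\mathbb R$, vanishing for $x\notin[0,1]$, such that $(V,g)$ is preconcave with respect to $\eta$ and is not equivalent to any quasiconcave model with finitely many parameters.*

By Case 2, (3.1) can always be achieved with $q=n$. An uncertain constant term on the right of (3.1) would not help: the left side is a cone containing $0$, so the term could be dropped. The function in (ii) is smooth and uniformly Lipschitz in $x$ for $v\in V$, so it satisfies assumptions (A1)–(A4) of [4].

**Theorem 3.2.** *Let $(V,g)$ be a preconcave model in which $V\subset\mathbb R^p$ is compact and every $g(x,\cdot)$ is upper semicontinuous. Suppose that*

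*(a) no undominated scenario has a duplicate, or*

*(b) $p=1$.*

*Then $(V,g)$ is equivalent to a concave model $(W,\tilde g)$ with $W\subset V$ and $\tilde g\le g$. If every $g(x,\cdot)$ is continuous, $W$ can be taken compact and every $\tilde g(x,\cdot)$ upper semicontinuous.*

Applied to the components of $G$, Theorem 3.2 shows that $q=6$ would suffice in (3.1) if there were no duplicates.

The proof of Theorem 3.1 needs three lemmas. The first finds a sign pattern that convex sets of low dimension cannot separate. The second separates it by functions that lie above their chords along suitable parabolas. The third turns these parabolas into segments.

We use the following notation. Let $D=\{a\in\mathbb C\mid|\operatorname{Re}a|\le\frac12,\ |\operatorname{Im}a|\le\frac12\}$. For $y=(a,b)\in\mathbb C^2$ and a positive integer $\theta$, put

$$
\zeta_\theta(y)=b-\theta a.
$$

A *line of slope $\theta$* is a set $\{\zeta_\theta=c\}$ with $c\in\mathbb C$. We also fix $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi''>0$ on $(0,\infty)$ and $\chi(1)=1$.

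**Lemma 3.3.** *Let $\Theta$ be a set of $k\ge1$ positive integers. There are a finite set $P\subset D^2$, whose first coordinates lie on a parabola, and signs $\sigma_\theta:P\to\{-1,1\}$, $\theta\in\Theta$, with the following property. Suppose that $s:P\to\mathbb R^q$ and that, for every line $L$ of slope $\theta\in\Theta$, the sets*

$$
\{s(y)\mid y\in P\cap L,\ \sigma_\theta(y)=1\},\qquad\{s(y)\mid y\in P\cap L,\ \sigma_\theta(y)=-1\}
$$

*have disjoint convex hulls. Then $q\ge k$.*

**Proof.** For a large integer $N$, let $P$ consist of the $N^4$ points

$$
\frac1{2N^2}\,(j+\mathrm ij^2,\ j'+\mathrm ij''),\qquad j,j'\in\{1,\dots,N\},\quad j''\in\{1,\dots,N^2\}.
$$

Let $\mathcal L$ be the set of lines with slope in $\Theta$ that meet $P$. The function $\zeta_\theta$ takes at most $(\theta+1)^2N^3$ values on $P$. Hence $T=|P|/|\mathcal L|$ tends to infinity with $N$. Write $L(y,\theta)$ for the line of slope $\theta$ through $y$.

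Call a family of signs $\sigma=(\sigma_\theta)$ *realizable* if a map $s$ as in the statement exists with $q=k-1$. This covers smaller $q$ as well. We show that not all of the $2^{k|P|}$ families are realizable.

If $\sigma$ is realizable, strict separation of polytopes gives affine functions $h_L$ on $\mathbb R^{k-1}$, $L\in\mathcal L$, with

$$
\sigma_\theta(y)\,h_{L(y,\theta)}(s(y))>0,\qquad y\in P,\ \theta\in\Theta. \tag{3.2}
$$

(If one of the two hulls is empty, take $h_L$ constant.) For $y\in P$, form the $k\times k$ matrix whose rows are the coefficients of the functions $h_{L(y,\theta)}$. Let $d_y$ be its determinant, and let $c_{y,\theta}$ be the cofactors of the column of constant terms. Then

$$
\sum_{\theta\in\Theta}c_{y,\theta}\,h_{L(y,\theta)}\equiv d_y. \tag{3.3}
$$

The $k|P|$ products $c_{y,\theta}d_y$ are nonzero polynomials of degree less than $2k$ in the $k|\mathcal L|$ coefficients of the functions $h_L$. After a small perturbation preserving (3.2), none of them vanishes.

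Multiply (3.3) by $d_y$ and evaluate it at $s(y)$. The sum is positive, so by (3.2)

$$
(\sigma_\theta(y))_{\theta\in\Theta}\ne(-\operatorname{sgn}(c_{y,\theta}d_y))_{\theta\in\Theta}\qquad\text{for every }y\in P.
$$

Thus each sign vector of the products is compatible with at most $(2^k-1)^{|P|}$ families $\sigma$. By Theorem 2.5, the number of realizable families is at most

$$
(8ekT)^{k|\mathcal L|}(2^k-1)^{|P|}=\big[(8ekT)^{k/T}(2^k-1)\big]^{|P|}.
$$

For large $T$, the bracket is less than $2^k$. □

**Lemma 3.4.** *Let $P\subset D^2$ be a finite set whose first coordinates lie on a parabola, let $\sigma:P\to\{-1,1\}$, and let $\zeta=\zeta_\theta$ for some $\theta$. There are $C^\infty$ functions $A^+,A^-:\mathbb C^2\to\mathbb R$ and a constant $K>0$ such that:*

*(i) $A^++A^-\le0$;*

*(ii) $A^{\sigma(y)}(y)>0$ for all $y\in P$;*

*(iii) for every segment in $D^2$ there is a number $\beta$, independent of $\lambda$, with*

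$$
|\beta|\le|\Delta a|^2,\qquad JA^\pm\le\pm\beta+K|\Delta\zeta|^2.
$$

**Proof.** Since the first coordinates lie on a parabola, for each $y\in P$ there is a real affine function $t_y$ on $\mathbb C$ that equals $2$ at the first coordinate of $y$ and is nonpositive at the other first coordinates. Choose $R$ with $|t_y|\le R$ on $D$ for all $y$.

Put $\tau(t)=\chi(t-1)$, and let $C>0$ bound its second divided differences on $[-R,R]$. On the compact set of triples in $[-R,R]^3$ with $\max\{t_0,t_1\}\ge1$, the function $\chi[t_0,t,t_1]$ is continuous and positive. Hence there is $C'\ge1$ such that $\kappa=C'\chi$ satisfies $\kappa[t_0,t,t_1]\ge C$ on that set. Note that $0\le\tau\le\kappa$.

Given a segment in $D^2$, put $\beta_y=0$ if $t_y(a)\le1$ at both endpoints, and $\beta_y=C(\Delta t_y)^2$ otherwise. Then

$$
J(\tau\circ t_y)\le\beta_y\le J(\kappa\circ t_y). \tag{3.4}
$$

In the first case this holds because $\tau\circ t_y$ vanishes on the segment and $\kappa$ is convex. In the second it follows from (2.3).

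Next, choose a smooth function $\rho_y\ge0$ on $\mathbb C$ that equals $1$ at $\zeta(y)$ and vanishes on the rest of $\zeta(P)$. Define

$$
B^\pm=\sum_{\sigma(y)=\pm1}\rho_y(\zeta)\,\tau(t_y(a))-\sum_{\sigma(y)=\mp1}\rho_y(\zeta)\,\kappa(t_y(a)).
$$

Since $\tau\le\kappa$, we have $B^++B^-\le0$. Distinct points of $P$ differ in $\zeta$ or in $a$, so the terms with index $y$ vanish on $P\setminus\{y\}$. Therefore $B^{\sigma(y)}(y)=\tau(2)=1$.

Let $\bar\zeta$ be the value of $\zeta$ at the initial point of the segment, and let $\psi$ be $\tau\circ t_y$ or $\kappa\circ t_y$. Along the segment, the second derivative of $(\rho_y(\zeta)-\rho_y(\bar\zeta))\psi(a)$ is bounded by a constant times

$$
|\Delta\zeta|^2+|\Delta\zeta||\Delta a|+|\Delta\zeta||\Delta a|^2,
$$

and $|\Delta a|\le\sqrt2$. Put $\gamma=\sum_y\sigma(y)\rho_y(\bar\zeta)\beta_y$. By (2.2) and (3.4), there is $M>0$, independent of the segment, such that

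$$
|\gamma|\le M|\Delta a|^2,\qquad JB^\pm\le\pm\gamma+M|\Delta\zeta|^2+M|\Delta\zeta||\Delta a|.
$$

Finally, let $A^\pm=(B^\pm-|a|^2)/M$. Statement (i) is clear, and (ii) holds because $|a|^2\le\frac12$ on $D$. Since

$$
M|\Delta\zeta||\Delta a|-|\Delta a|^2\le\tfrac14M^2|\Delta\zeta|^2,
$$

statement (iii) holds with $\beta=\gamma/M$ and $K=1+M/4$. □

We now build the model. Partition the positive integers into sets $\Theta_1,\Theta_2,\dots$ with $|\Theta_k|=k$. Lemma 3.3 gives a set $P_k$ and signs $\sigma_\theta$, $\theta\in\Theta_k$. For each such $\theta$, Lemma 3.4 gives $A_\theta^\pm$ and $K_\theta$.

A rescaling of the coordinates does not affect Theorem 3.1, so we replace the cube by the box

$$
V=\{v=(a,b,r,u)\mid a,b\in D,\ r\in[-6,6],\ u\in[-2,2]\}\subset\mathbb R^6.
$$

Put $\omega(t)=4\chi(t-1)$ and

$$
w=r-u^2+|a|^2,\qquad\Pi=\omega(|a|^2+w)+\omega(|a|^2-w)\ge0.
$$

Let $\mathcal F$ consist of the functions

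$$
F_\theta^\pm=\pm w+A_\theta^\pm-(K_\theta+8)|\zeta_\theta|^2,\qquad\theta=1,2,\dots,
$$

together with six affine functions: $1$, $\operatorname{Re}a$, $\operatorname{Im}a$, $\operatorname{Re}b$, $\operatorname{Im}b$, and the negative of their sum. Every real affine function of $(a,b)$ is a nonnegative combination of these six.

Each $F\in\mathcal F$ is the sum of $w$, $-w$ or $0$ and a function $F_0(a,b)$. Choose $\varepsilon_F\in(0,1]$ with $\varepsilon_F|F_0|\le1$ on $D^2$, and set

$$
G_F=\varepsilon_FF-\Pi.
$$

These functions are smooth and depend on $v$ only through $(a,b,w)$.

**Lemma 3.5.** *There is one kernel $\eta$ for which $V$ is invex and all functions $G_F$, $F\in\mathcal F$, are preconcave.*

**Proof.** Fix $v_0,v_1\in V$. It suffices to find $\hat v\in V$ such that, for all $F\in\mathcal F$,

$$
G_F(\hat v)\ge G_F(v_1)\quad\text{and}\quad JG_F\le0\text{ on the segment from }v_0\text{ to }\hat v. \tag{3.5}
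$$

Indeed, $V$ is convex, so we may then put $\eta(v_1,v_0)=\hat v-v_0$.

By convexity, $\omega(t)\ge4(t-1)\ge t+2$ for $t\ge2$. If $|w(v_1)|>2$, then

$$
G_F(v_1)\le|w(v_1)|+1-\omega(|w(v_1)|)\le-1\le G_F(0)
$$

for every $F$, and we replace $v_1$ by $0$. So we may assume that $|w(v_1)|\le2$.

Consider the segment in $D^2$ from $(a_0,b_0)$ to $(a_1,b_1)$. Let $\beta_\theta$ be the number given by Lemma 3.4(iii) for the slope $\theta$. Since $\Delta\zeta_\theta-\Delta\zeta_{\theta'}=(\theta'-\theta)\Delta a$, at most one $\theta$ satisfies

$$
|\Delta\zeta_\theta|<\tfrac12|\Delta a|. \tag{3.6}
$$

Put $\beta=\beta_\theta$ for this $\theta$, and $\beta=0$ if there is none. Then $0\le|\Delta a|^2+\beta\le4$. Hence we can choose $\hat u\in[-2,2]$ with

$$
(\hat u-u_0)^2=|\Delta a|^2+\beta.
$$

Let $\hat r=w(v_1)+\hat u^2-|a_1|^2\in[-\frac52,6]$ and $\hat v=(a_1,b_1,\hat r,\hat u)\in V$. The points $\hat v$ and $v_1$ have the same $(a,b,w)$, which gives the first part of (3.5).

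On the segment from $v_0$ to $\hat v$, (2.2) yields

$$
Jw=-(\hat u-u_0)^2+|\Delta a|^2=-\beta.
$$

Consequently $J(|a|^2\pm w)=|\Delta a|^2\mp\beta\ge0$. As $\omega$ is convex and nondecreasing, $J\Pi\ge0$. Moreover, Lemma 3.4(iii) gives

$$
JF_\theta^\pm\le\pm(\beta_\theta-\beta)-8|\Delta\zeta_\theta|^2.
$$

If $\theta$ satisfies (3.6), then $\beta_\theta=\beta$. Otherwise $8|\Delta\zeta_\theta|^2\ge2|\Delta a|^2\ge|\beta_\theta-\beta|$. In both cases $JF_\theta^\pm\le0$. The six affine functions have $JF=0$. This proves (3.5). □

**Proof of Theorem 3.1.** We use the kernel of Lemma 3.5. For a line $L=\{\zeta_\theta=c\}$ with $\theta\in\Theta_k$ that meets $P_k$, the function

$$
\pm w+A_\theta^\pm-(K_\theta+8)|\zeta_\theta-c|^2
$$

differs from $F_\theta^\pm$ by an affine function of $(a,b)$. Hence there is $\mu_L^\pm>0$ such that

$$
\Gamma_L^\pm=\pm w+A_\theta^\pm-(K_\theta+8)|\zeta_\theta-c|^2-\mu_L^\pm\Pi
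$$

is a nonnegative combination of $G_{F_\theta^\pm}$ and the six functions $G_F$ with affine $F$. In particular, $\Gamma_L^\pm$ is preconcave.

For $y=(a,b)\in P_k$, let $v_y=(a,b,-|a|^2,0)\in V$. At this point $w=\Pi=0$. Lemma 3.4(i) and (ii) therefore give

$$
\Gamma_L^++\Gamma_L^-\le0\quad\text{on }V, \tag{3.7}
$$

$$
\Gamma_L^{\sigma_\theta(y)}(v_y)>0\quad\text{for }y\in P_k\cap L. \tag{3.8}
$$

(i) Let $k=\lfloor n/2\rfloor-3$. As components of $G$, take the $2k$ functions $G_{F_\theta^\pm}$, $\theta\in\Theta_k$, the six functions $G_F$ with affine $F$, and the zero function if $n$ is odd. For each line $L$ as above, we have $\Gamma_L^\pm=\langle x_L^\pm,G\rangle$ with $x_L^\pm\in\mathbb R^n_+$.

Suppose that (3.1) holds, and consider the concave functions $\tilde\Gamma_L^\pm=\langle x_L^\pm,\tilde G\rangle$ on $W$. By (3.7), the vector $x_L^++x_L^-$ is feasible. Thus $\tilde\Gamma_L^++\tilde\Gamma_L^-\le0$ on $W$, and the convex sets

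$$
W_L^\pm=\{z\in W\mid\tilde\Gamma_L^\pm(z)>0\}
$$

are disjoint.

Fix $y\in P_k$. By (3.8), every nontrivial nonnegative combination of the $k$ vectors $x_{L(y,\theta)}^{\sigma_\theta(y)}$, $\theta\in\Theta_k$, violates the constraint at $v_y$. By (3.1), it also violates the constraint at some point of $W$. Theorem 2.4 now gives one point $s(y)\in W$ that lies in $W_{L(y,\theta)}^{\sigma_\theta(y)}$ for all $\theta\in\Theta_k$. The map $s$ satisfies the hypothesis of Lemma 3.3, so $q\ge k$.

(ii) List the functions $\Gamma_L^\pm$, for all $k$ and $L$, as $\Gamma_1,\Gamma_2,\dots$. Choose smooth functions $\varphi_j\ge0$ with disjoint supports in $(0,1)$, and points $x_j$ with $\varphi_j(x_j)=1$. Put

$$
g(x,v)=\sum_{j=1}^\infty\delta_j\varphi_j(x)\Gamma_j(v).
$$

Here $\delta_j>0$ is so small that the derivatives of order at most $j$ of the $j$th term are bounded by $2^{-j}$ for $|v|\le j$. Then $g$ is of class $C^\infty$. Each $g(x,\cdot)$ is a nonnegative multiple of some $\Gamma_j$, hence preconcave.

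Let $(W,\tilde g)$, with $W\subset\mathbb R^q$, be an equivalent quasiconcave model. If $j$ is the index of $\Gamma_L^\pm$, define the convex set

$$
W_L^\pm=\{z\in W\mid\tilde g(x_j,z)>0\}.
$$

A point of $W_L^+\cap W_L^-$ would be dominated by some $v\in V$ with $\Gamma_L^+(v)>0$ and $\Gamma_L^-(v)>0$, contrary to (3.7). So these two sets are disjoint.

For $y\in P_k$, choose $s(y)\in W$ dominating $v_y$. By (3.8), $s(y)\in W_{L(y,\theta)}^{\sigma_\theta(y)}$ for all $\theta\in\Theta_k$. Lemma 3.3 gives $q\ge k$ for every $k$, which is impossible. □

**Proof of Theorem 3.2.** The scenarios dominating a given one form a nonempty compact set. By Zorn's lemma, every scenario is therefore dominated by an undominated one. We shall find a set $U\subset V$ such that every scenario is dominated by a member of $U$, and

$$
\sum_j\lambda_ju_j\in V,\qquad g\Big(\cdot,\sum_j\lambda_ju_j\Big)\ge\sum_j\lambda_j\,g(\cdot,u_j) \tag{3.9}
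$$

for every finite convex combination of points $u_j\in U$.

(a) Let $U$ be the set of undominated scenarios. For $u\in U$ and $v\in V$, inequality (2.1) with $\lambda=1$ shows that $v+\eta(u,v)$ dominates $u$. Since $u$ has no duplicate,

$$
\eta(u,v)=u-v.
$$

Thus the segment from any $v\in V$ to $u$ lies in $V$, and every $g(x,\cdot)$ lies above its chord there. Adding one point of $U$ at a time gives (3.9), as in the classical proof that the kernel of a star-shaped set is convex.

(b) The scenarios with a given undominated function form a compact subset of $\mathbb R$. Let $U$ consist of the smallest elements of these sets. Take $u<u'$ in $U$. The point $\hat u=u+\eta(u',u)$ has the same function as $u'$, so $\hat u\ge u'$.

If $\hat u>u'$, then $u'=u+\lambda\eta(u',u)$ for some $\lambda\in(0,1)$, and

$$
g(\cdot,u')\ge(1-\lambda)g(\cdot,u)+\lambda g(\cdot,u').
$$

So $u'$ dominates $u$ and is a duplicate of it, contrary to the choice of $U$. Hence $\hat u=u'$, and (3.9) holds for combinations of two points. A finitely supported probability measure on $\mathbb R$ is a mixture of measures with the same mean, each supported on at most two of its atoms. This gives (3.9) in general.

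In both cases, put $W=\operatorname{conv}U$ and

$$
\tilde g(x,z)=\sup\Big\{\sum_j\lambda_jg(x,u_j)\ \Big|\ z=\sum_j\lambda_ju_j\text{ is a convex combination of points of }U\Big\}.
$$

Each $\tilde g(x,\cdot)$ is concave. By (3.9), $W\subset V$ and $\tilde g\le g$, with equality on $X\times U$. Hence the two models are equivalent.

If every $g(x,\cdot)$ is continuous, replace $W$ by its closure and $\tilde g(x,\cdot)$ by its upper semicontinuous hull. This hull is finite and concave, is still at most $g(x,\cdot)$, and still agrees with it on $U$. □

**Remark 3.6.** Theorems 3.1(ii) and 3.2(b) leave open whether a compact, continuous preconcave model with $2\le p\le5$ parameters is always equivalent to a concave model with finitely many parameters. We also do not know whether the factor $\frac12$ in Theorem 3.1(i) can be improved for six parameters.
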